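\documentclass[english]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\setlist[enumerate]{label=(\alph*)}
\numberwithin{equation}{section}
\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\norm[1]{\Vert#1\Vert}
\newcommand\tto{\rightrightarrows}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cl}{cl}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Locally equivalent reformulations of optimization problems with arbitrary implicit variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
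Many feasible sets are described by means of implicit variables, which occur in the constraints but not in the objective function. The multipliers and dual variables in single-level reformulations of bilevel problems are prominent examples. Optimizing over such variables is known to create artificial local minimizers. We show that this defect can be repaired at polynomial cost. Every system of polynomial constraints with implicit variables can be transformed, in polynomial time, into a quadratic system which describes the same feasible set and creates no artificial local minimizer, for any objective function, at any point where this set is locally closed. No convexity, boundedness, or constraint qualification is required. At the remaining points, no reformulation with continuous constraint functions has this property. If the implicit variables enter in a mixed-integer linear way, B-stationary points are preserved as well. For closed feasible sets with rational data, the new variables can be confined to compact, connected sets which vary continuously. We apply these findings to the optimistic bilevel problem, including its original version in the leader's variable alone.
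\end{abstract}

\noindent\textbf{MSC:} 90C26, 90C30, 49J53, 14P10

\section{Introduction}\label{sec:intro}

A bilevel optimization problem with a convex lower level is commonly turned into a single-level problem by means of the follower's Karush--Kuhn--Tucker (KKT) conditions. Dempe and Dutta \cite{DD} observed that this preserves global minimizers but may create local minimizers which do not belong to the original problem. Dempe and Mehlitz \cite{DM} found the same defect in the reformulations based on Lagrange, Wolfe, and Mond--Weir duality. In each case, the feasible set is a projection, and the variables which are projected out become decision variables. Benko and Mehlitz \cite{BM} call them \emph{implicit variables} and trace the phenomenon through bilevel, multiobjective, and cardinality-constrained optimization. It also affects factorized low-rank models and neural networks, see \cite{LKB}.

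The known remedies are partial. One may verify local optimality for \emph{all} admissible values of the implicit variable, which suffices under an inner semicompactness assumption, see \cite[Theorem~4.5]{BM} and \cite{DD,DM}. One may impose regularity conditions which make the implicit variable unique, as in \cite{NWYZ}. Special structure sometimes allows one to avoid implicit variables, see \cite{SZ} for a class of pessimistic bilevel problems. Levin, Kileel, and Boumal \cite[Theorem~2.3]{LKB} proved that a smooth parametrization creates no artificial local minimizers, whatever the objective function, if and only if it is an open mapping. They decided this property for many particular parametrizations. Finally, polynomial data admit quantifier elimination, but the resulting description has exponential size in general.

Thus, it is natural to ask whether artificial local minimizers are the price of a short description. In this paper, we show that they are not. Given \emph{any} polynomial system with implicit variables, we construct a quadratic system of polynomial size which has the same projection $S$ and creates no artificial local minimizer at any point where $S$ is locally closed (Theorem~\ref{thm:main}). The implicit variables may be nonconvex, discrete, degenerate, and unbounded. Local closedness cannot be dispensed with, even for reformulations of arbitrary size (Proposition~\ref{prop:lift}). If $S$ is closed and the data are rational, a second transformation also makes the new variables locally bounded and preserves the connected components of all sublevel sets (Theorem~\ref{thm:compact}). To the best of our knowledge, no general construction of this kind has been available.

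The idea is to keep a chain of copies of the implicit variable. If a copy cannot follow a small change of the decision variable, then it stays behind with a positive residual. A new copy, scaled by a power of that residual, takes over. A copy may stay behind only if it violates a {\L}ojasiewicz gradient inequality. A dimension argument shows that such violations cannot be nested more often than there are parameters. Hence, a short chain never runs out of copies.

Several tools are borrowed. Replacing infinitesimals by rapidly decreasing numbers obtained through repeated squaring is standard in real complexity theory, see e.g.\ \cite{Koiran,SS}, and so is the use of $n+1$ generic test values against $n$ parameters, see \cite{Koiran}. Hierarchies of small parameters also underlie \cite{GV}. Our second transformation modifies the fiberwise join employed in \cite{BZ}. These works preserve the truth of sentences or topological invariants, whereas we need openness of a projection.

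We proceed as follows. Section~\ref{sec:prelim} collects notation and facts from semialgebraic geometry. Section~\ref{sec:problem} introduces the problem and its standard reformulation. The two transformations and their consequences for bilevel optimization are the subject of Section~\ref{sec:main}, and Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean norm and $y_+$ for the componentwise positive part of $y$. A set $S\subset\R^n$ is \emph{locally closed} at $\bar x\in S$ if its intersection with some closed ball centered at $\bar x$ is closed. The tangent cone $T_S(\bar x)$ consists of all limits of $(x^k-\bar x)/t_k$ with $x^k\in S$ and $t_k\downarrow0$. The point $\bar x$ is \emph{B-stationary} for a differentiable function $F$ on $S$ if $F'(\bar x)d\ge0$ for all $d\in T_S(\bar x)$. A mapping $U\colon\R^n\tto\R^m$ is \emph{inner semicompact} at $\bar x$ w.r.t.\ its domain if, for each sequence $x^k\to\bar x$ in $\dom U$, one can choose $u^k\in U(x^k)$ such that $\{u^k\}$ has a bounded subsequence.

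A \emph{circuit} is a straight-line program built from variables, the constants $0$ and $1$, and the operations $+$, $-$, $\times$, and $\max$. Its size is the number of operations. An $e$-th power costs $O(\log e)$ operations. We use two elementary devices.

\begin{remark}\label{rem:circuits}
\begin{enumerate}
\item A system of circuit inequalities becomes a quadratic system with integer coefficients if one variable is introduced per operation. Here, $y=\max\{y_1,y_2\}$ is written as $y\ge y_1$, $y\ge y_2$, $(y-y_1)(y-y_2)=0$. The new variables are locally Lipschitz continuous functions of the old ones.
\item For a circuit $\chi$ and $\sigma\ge0$, the implication ``$\sigma>0\Rightarrow\chi(p,z/\sigma)\le0$'' is equivalent to one circuit inequality of polynomial size in $(p,\sigma,z)$. Indeed, write each intermediate result as a fraction with denominator $\sigma^e$, passing to a common denominator before each operation $+$, $-$, or $\max$. The largest exponent at most doubles per operation. Then require that $\sigma$ times the final numerator is nonpositive.
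\end{enumerate}
\end{remark}

\subsection{Effective semialgebraic geometry}

Semialgebraic mappings do not increase dimension, and they preserve it if their fibers are finite. Furthermore, each nonempty semialgebraic set $A$ satisfies
\begin{equation}\label{eq:frontier}
\dim(\cl A\setminus A)<\dim A,
\end{equation}
see \cite[Section~2.8]{BCR} and \cite[Chapter~4]{vdD}. We also need the following form of quantifier elimination, see \cite[Theorem~14.16]{BPR}.

\begin{proposition}\label{prop:QE}
Consider a prenex formula over $\R$ with $\ell$ free variables, two quantifier blocks of lengths $k_1,k_2\ge1$, and polynomials of degree at most $d\ge2$. It is equivalent to a quantifier-free formula whose polynomials have degree at most $d^{O(k_1)O(k_2)}$. If the input has integer coefficients of bit length at most $\tau$, then the output has integer coefficients of bit length at most $\tau d^{O(k_1)O(k_2)O(\ell)}$.
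\end{proposition}

Throughout, an integer $\nu\ge2$ bounds the size of the input. A quantity is \emph{moderate} if it is at most $2^{\nu^k}$, where $k$ may depend on the place in the paper where the quantity occurs, but not on $\nu$ or any other data. A set is \emph{simple} if it is described by a prenex formula with at most two quantifier blocks, $\nu^{O(1)}$ variables, and moderately many real polynomials of moderate degree. It is \emph{$\Z$-simple} if, in addition, the coefficients are integers of moderate bit length.

For an integer $B\ge2$, we call $(\tau_1,\dots,\tau_k)$ \emph{$B$-separated} if $0<\tau_i\le\tau_{i-1}^B$ for $i=1,\dots,k$, where $\tau_0:=1/2$. The set of these tuples has nonempty interior. Let us record two standard consequences of Proposition~\ref{prop:QE}.

\begin{lemma}\label{lem:effective}
\begin{enumerate}
\item\label{it:growth} Let $Y\subset\R^2$ be simple, and let $\psi(t):=\inf\{y\mid(t,y)\in Y\}$ be positive and finite for $t\in(0,1)$. Then there are a moderate integer $\Delta$ and integers $|i|\le\Delta$, $1\le j\le\Delta$ such that $\psi(t)/t^{i/j}$ has a positive finite limit as $t\downarrow0$.
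\item\label{it:separated} Let $\Theta\subset\R^k$ be $\Z$-simple. For each $B$ above a moderate bound, $\Theta$ contains either all $B$-separated tuples or none of them.
\end{enumerate}
\end{lemma}
\begin{proof}
In both cases, fix a quantifier-free description by nonzero polynomials of degree less than some moderate $\Delta$.

For \ref{it:growth}, note that the graph of $\psi$ lies in the boundary of $Y$. Thus, one of these polynomials vanishes at $(t,\psi(t))$ for all small $t>0$. The Puiseux expansion of the semialgebraic function $\psi$ gives $\psi(t)=\gamma t^\alpha(1+o(1))$ with $\gamma>0$. Two distinct monomials $t^{i_1}y^{j_1}$ and $t^{i_2}y^{j_2}$ of the polynomial must have the same order along the graph. Hence, $\alpha=(i_1-i_2)/(j_2-j_1)$.

For \ref{it:separated}, we may assume that the coefficients are integers of modulus at most $2^\Delta$. Let $B>2\Delta+k\log_2\Delta$, let $\tau$ be $B$-separated, and fix one of the polynomials. Let $\alpha$ be its smallest exponent vector in the lexicographic order which compares the last entries first. For any other of its exponent vectors $\alpha'$, the last index $i$ with $\alpha'_i\ne\alpha_i$ satisfies $\alpha_i'>\alpha_i$, so
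\[
\tau^{\alpha'-\alpha}\le\tau_i\,\tau_{i-1}^{-\Delta}\le2^{\Delta-B}.
\]
There are at most $\Delta^k$ monomials, and $\Delta^k2^\Delta2^{\Delta-B}<1$. Thus, the sign of the polynomial at $\tau$ is that of the coefficient of $\tau^\alpha$, independently of $\tau$.
\end{proof}

\section{Problems with implicit variables and their standard reformulation}\label{sec:problem}

For an arbitrary function $F\colon\R^n\to\R$, we study
\begin{equation}\label{eq:IP}\tag{IP}
\min_x\{F(x)\mid x\in S\},\qquad S:=\dom U,\qquad U(x):=\{u\in\R^m\mid q(c(x),u)\le0\}.
\end{equation}
Here, $q\colon\R^N\times\R^m\to\R^r$ is a polynomial mapping given by a circuit without $\max$, and the coefficient mapping $c\colon\R^n\to\R^N$ is locally Lipschitz continuous. We let $\nu$ bound the positive integers $n,N,m,r$ and the size of the circuit. Thus, the degree of $q$ and the bit length of its integer coefficients are moderate.

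For rational polynomial data, $c$ can be the identity. Real constants and nonpolynomial functions of $x$ are placed in $c$. A strict inequality $p>0$ is modeled by $1-pu^2\le0$ with a new implicit variable, and disjunctions are modeled by binary implicit variables. Hence, \eqref{eq:IP} covers every set defined by an existential formula over $\R$.

A \emph{lift} of $S$ is a mapping $K\colon\R^n\tto\R^k$ with closed graph and $\dom K=S$. It induces the reformulation
\begin{equation}\label{eq:R}\tag{R$_K$}
\min_{x,w}\{F(x)\mid w\in K(x)\}.
\end{equation}
The standard reformulation is obtained for $K=U$. Clearly, $(\bar x,\bar w)\in\gph K$ is a global minimizer of \eqref{eq:R} if and only if $\bar x$ is a global minimizer of \eqref{eq:IP}. The local relationship is described next, cf.\ \cite[Theorem~2.3]{LKB} and \cite[Section~4.1]{BM}.

\begin{proposition}\label{prop:lift}
Let $K$ be a lift of $S$, and fix $(\bar x,\bar w)\in\gph K$.
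\begin{enumerate}
\item\label{it:local} Let $\dist(\bar w,K(x))\to0$ as $x\to\bar x$ in $S$. Then $(\bar x,\bar w)$ is a local minimizer of \eqref{eq:R} if and only if $\bar x$ is a local minimizer of \eqref{eq:IP}.
\item\label{it:stat} Let $\dist(\bar w,K(x))=O(\norm{x-\bar x})$ as $x\to\bar x$ in $S$, and let $F$ be differentiable. Then $(\bar x,\bar w)$ is B-stationary for \eqref{eq:R} if and only if $\bar x$ is B-stationary for \eqref{eq:IP}.
\item\label{it:necessary} If $S$ is not locally closed at $\bar x$, then there is $F\in C^\infty(\R^n)$ such that $(\bar x,\bar w)$ is a local minimizer of \eqref{eq:R} while $\bar x$ is not a local minimizer of \eqref{eq:IP}.
\end{enumerate}
\end{proposition}
\begin{proof}
In \ref{it:local}, a sequence $x^k\to\bar x$ belongs to $S$ if and only if there are $w^k\in K(x^k)$ with $w^k\to\bar w$. This gives the claim. In \ref{it:stat}, we can even ensure $\norm{w^k-\bar w}=O(\norm{x^k-\bar x})$. Passing to convergent subsequences of difference quotients, we see that $T_S(\bar x)$ is the projection of $T_{\gph K}(\bar x,\bar w)$.

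For \ref{it:necessary}, consider the compact set $A:=\{x\mid\exists w\in K(x)\colon\norm{(x,w)-(\bar x,\bar w)}\le1\}\subset S$. It is not a neighborhood of $\bar x$ relative to $S$, as $S$ would be locally closed at $\bar x$ otherwise. By Whitney's theorem on zero sets, some nonpositive $F\in C^\infty(\R^n)$ vanishes precisely on $A$. This function has the desired properties.
\end{proof}

Our main result applies at each $\bar x\in S$ where one of the following conditions holds.
\begin{enumerate}[label=(C\arabic*)]
\item\label{C1} The mapping $c$ is polynomial of degree at most $2^\nu$, and $S$ is locally closed at $\bar x$.
\item\label{C2} The mapping $U$ is inner semicompact at $\bar x$ w.r.t.\ its domain.
\end{enumerate}
For polynomial data, Proposition~\ref{prop:lift}\,\ref{it:necessary} shows that \ref{C1} is the weakest conceivable assumption. Only for statements about stationarity, we use an error bound for frozen coefficients.
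\begin{enumerate}[label=(EB)]
\item\label{EB} For each $(a,\bar u)\in\R^N\times\R^m$ with $q(a,\bar u)\le0$, we have
\[
\dist(u,\{u'\mid q(a,u')\le0\})=O(\norm{q(a,u)_+})\quad\text{as }u\to\bar u.
\]
\end{enumerate}
No uniformity in $a$ is demanded.

\begin{remark}\label{rem:EB}
By Hoffman's lemma \cite{Hoffman}, \ref{EB} holds if $q$ is affine in $u$. More generally, let $u=(b,u')$, let the system contain the equations $b_i^2=b_i$, and let $q$ be affine in $u'$. Near a solution $(\bar b,\bar u')$, we have $|b_i-\bar b_i|\le2|b_i^2-b_i|$. Replacing $b$ by $\bar b$ and applying Hoffman's lemma to $q(a,\bar b,\cdot)$ yields \ref{EB} again.
\end{remark}

In the following example, even a test of all values of the implicit variable gives the wrong answer.

\begin{example}\label{ex:unbounded}
Let the leader minimize $y^2-x$ subject to $x\ge0$, where $y$ solves the linear problem $\min_y\{xy\mid-x^2y\le0\}$. The feasible set $(\R_+\times\{0\})\cup(\{0\}\times\R)$ is closed, and the origin is not a local minimizer. The KKT reformulation and the three duality-based reformulations from \cite{DM} all enforce $x(1-ux)=0$ for the multiplier $u$. Near each of their feasible points above the origin, this implies $x=0$. Hence, \emph{all} these points are local minimizers. Condition \ref{C2} fails, whereas \ref{C1} holds.
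\end{example}

\section{Locally equivalent transformations}\label{sec:main}

\subsection{Transformation based on a chain of residuals}\label{sec:chain}

For $(a,u)\in\R^N\times\R^m$, we set
\[
P(a,u):=\norm{q(a,u)_+}^2,\qquad G(a,u):=\norm{\nabla_uP(a,u)}^2,\qquad\omega(a,u):=2+\norm a^2+\norm u^2.
\]
The residual $P$ is continuously differentiable, and $G$ vanishes wherever $P$ does. Both functions have circuits of size $\nu^{O(1)}$. They are polynomial on each of the $2^r$ regions given by the signs of $q$, so they may be used in descriptions of $\Z$-simple sets. For integers $D\ge2$ and $E\ge1$, we define, suppressing arguments,
\[
\beta:=\omega^E\max\{P,\;G^D/P^{2D-2}\}\quad\text{if }P>0,\qquad\beta:=0\quad\text{if }P=0.
\]
Thus, $\beta$ is small if $u$ is an exact solution, or if its residual is small and hard to reduce. We have $P\le\beta$ and, for $s\ge0$,
\begin{equation}\label{eq:beta}
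\beta\le s\quad\Longleftrightarrow\quad P\omega^E\le s\ \text{ and }\ G^D\omega^E\le sP^{2D-2}.
\end{equation}

The next lemmas provide moderate exponents $D$, $E$, $H$, and $M$. Each lemma remains true if the exponent it provides is enlarged. We therefore fix them, one after the other, as numbers $2^{\nu^k}$ with absolute constants $k$. Under \ref{EB}, we take $D=2$ instead.

\begin{lemma}\label{lem:loj}
\begin{enumerate}
\item\label{it:D} There is a moderate $D\ge2$ such that, for each zero $(a,\bar u)$ of $P$, some $\gamma>0$ satisfies $G(a,u)^D\ge\gamma P(a,u)^{2D-2}$ for all $u$ near $\bar u$. Under \ref{EB}, this holds for $D=2$.
\item\label{it:E} Given such $D$, there is a moderate $E$ such that, for each $a\in\R^N$,
\[
\kappa(a):=\inf\bigl(\{1\}\cup\{\beta(a,u)\mid u\in\R^m,\ P(a,u)>0\}\bigr)>0.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We fix $a$ and omit it from the notation.

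Since $P$ is continuously differentiable and semialgebraic, the {\L}ojasiewicz gradient inequality \cite[Theorem~3.1]{BDL} provides $\theta\in[0,1)$, $\gamma'>0$, and a closed ball $V$ centered at $\bar u$ such that $G\ge\gamma'P^{2\theta}$ on $V$. Apply Lemma~\ref{lem:effective}\,\ref{it:growth} to
\[
\psi(t):=\inf\bigl(\{1\}\cup\{G(u)\mid u\in V,\ P(u)=t\}\bigr)\ge\min\{1,\gamma't^{2\theta}\}.
\]
Its exponent satisfies $i/j\le2\theta<2$ and, hence, $i/j\le2-1/\Delta$. For $D\ge2\Delta$, the quotient $\psi(t)/t^{2-2/D}$ thus stays away from zero as $t\downarrow0$. This proves the first claim.

Assume \ref{EB}. For $u$ near $\bar u$ with $P(u)>0$, let $u'$ be a zero of $P$ closest to $u$. Then $\norm{u-u'}=O(P(u)^{1/2})$. From $q_i(u')\le0$ and Taylor's formula, we get $\nabla q_i(u)^\top(u-u')\ge q_i(u)-O(P(u))$. Multiplying by $2q_i(u)_+$ and summing yields
\[
\nabla P(u)^\top(u-u')\ge2P(u)-O(P(u)^{3/2})\ge P(u)
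\]
for $u$ close enough to $\bar u$. Hence, $P(u)=O(G(u))$, which is the claim for $D=2$.

For \ref{it:E}, redefine
\[
\psi(t):=\inf\bigl(\{1\}\cup\{\max\{P(u),G(u)^D/P(u)^{2D-2}\}\mid P(u)>0,\ t\,\omega(u)\le1\}\bigr).
\]
If $\psi(t)=0$ for some $t\in(0,1)$, then a minimizing sequence is bounded and accumulates at a zero of $P$ which violates \ref{it:D}. Thus, $\psi$ is positive, and it is nondecreasing. Lemma~\ref{lem:effective}\,\ref{it:growth} gives a moderate $E$, independent of $a$, and some $\gamma>0$ with $\psi(t)\ge\gamma t^E$ on $(0,1)$. Choosing $t=1/\omega(u)$ shows $\beta(u)\ge\gamma$ whenever $P(u)>0$.
\end{proof}

The function $\kappa$ is positive but, in general, not locally bounded away from zero. The following key lemma bounds how often its degeneration can be nested. We set $L:=N+1$.

\begin{lemma}\label{lem:termination}
There is a moderate integer $H\ge1$ for which no $a\in\R^N$ and $u_1,\dots,u_L\in\R^m$ satisfy
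\begin{equation}\label{eq:long}
t_j:=P(a,u_j)>0,\qquad\beta(a,u_j)\le t_{j-1}^H\qquad(j=1,\dots,L),
\end{equation}
where $t_0:=1/2$.
\end{lemma}
\begin{proof}
For $s,\tau>0$, let
\[
A(s,\tau):=\{a\in\R^N\mid\exists u\colon P(a,u)\ge\tau,\ \beta(a,u)\le s\}.
\]
By \eqref{eq:beta}, the pairs $(a,u)$ in this definition form a closed set on which $\omega^E\le s/\tau$. Thus, $A(s,\tau)$ is compact. Moreover, $\kappa\le s$ on $A(s,\tau)$. The set
\[
\Theta:=\Bigl\{(s_1,\tau_1,\dots,s_L,\tau_L)\in(0,\infty)^{2L}\Bigm|\textstyle\bigcap_{j=1}^LA(s_j,\tau_j)\ne\emptyset\Bigr\}
\]
is $\Z$-simple. Choose a moderate $B$ according to Lemma~\ref{lem:effective}\,\ref{it:separated}, and put $H:=B^2$.

Suppose that \eqref{eq:long} holds. Set $s_j:=t_{j-1}^H$ and $\tau_j:=t_j^B$. Since $t_j\le\beta(a,u_j)\le s_j$, we have $\tau_j\le s_j^B$. Furthermore, $s_1\le2^{-B}$ and $s_{j+1}=\tau_j^B$. The resulting tuple is therefore $B$-separated. It belongs to $\Theta$ because $\tau_j\le t_j$. Consequently, \emph{all} $B$-separated tuples belong to $\Theta$.

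Define semialgebraic sets by $Z_0:=\R^N$ and
\[
Z_{i+1}:=\{a\in\R^N\mid\exists\{a^k\}\subset Z_i\colon a^k\to a,\ \kappa(a^k)\to0\}.
\]
Let $\Gamma_i$ be the graph of the semialgebraic function $\kappa$ over $Z_i$. As $\kappa$ is positive, $Z_{i+1}\times\{0\}\subset\cl\Gamma_i\setminus\Gamma_i$. By \eqref{eq:frontier}, $\dim Z_{i+1}<\dim Z_i$ unless $Z_i$ is empty. Hence, $Z_N$ is finite.

We claim that, for $i=0,\dots,N$ and each $B$-separated tuple $(s_1,\tau_1,\dots,s_{L-i},\tau_{L-i})$,
\begin{equation}\label{eq:induction}
Z_i\cap\bigcap_{j=1}^{L-i}A(s_j,\tau_j)\ne\emptyset.
\end{equation}
The case $i=0$ was shown above. Assume the claim for some $i<N$, and fix a $B$-separated tuple consisting of $L-i-1\ge1$ pairs. For all small $s>0$, it remains $B$-separated when $(s,s^B)$ is appended. Thus, the compact set $\bigcap_{j=1}^{L-i-1}A(s_j,\tau_j)$ contains a point $a^s\in Z_i$ with $\kappa(a^s)\le s$. An accumulation point as $s\downarrow0$ lies in this compact set and in $Z_{i+1}$. This completes the induction.

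For $i=N$, \eqref{eq:induction} says that $Z_N$ meets $A(s,s^B)$ for all small $s>0$. Hence, the positive function $\kappa$ has infimum zero on the finite set $Z_N$, which is impossible.
\end{proof}

Next, we show that a point with small residual is close to a point where $\beta$ is small. The proof is the finite-dimensional form of Ekeland's argument \cite{Ekeland}. Let $\gamma_0:=2^{-E-1}D^{-2D}$.

\begin{lemma}\label{lem:descent}
Fix $(a,u_0)$ and $s\in(0,1]$ such that $P_0:=P(a,u_0)$ and $\omega_0:=\omega(a,u_0)$ satisfy $P_0\omega_0^E\le\gamma_0s$. Then there is $u\in\R^m$ with
\[
\beta(a,u)\le\frac s2,\qquad P(a,u)\le P_0,\qquad\omega(a,u)\le2\omega_0,\qquad\norm{u-u_0}^{2D}\le\frac{P_0^2\,\omega_0^E}{\gamma_0s}.
\]
\end{lemma}
\begin{proof}
Define $\eta>0$ by $\eta^{2D}=\gamma_0s/\omega_0^E$, and let $u$ minimize the coercive function $P(a,\cdot)^{1/D}+\eta\norm{\cdot-u_0}$. Comparison with $u_0$ gives the second and the fourth estimate. In particular, $\norm{u-u_0}^{2D}\le P_0\le1$. Thus, $\norm u^2\le2\norm{u_0}^2+2$, which yields the third estimate. It follows that $P\omega^E\le2^E\gamma_0s\le s/2$ at $(a,u)$.

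If $P(a,u)=0$, we are done. Otherwise, $P(a,\cdot)^{1/D}$ is differentiable at $u$, and minimality bounds the norm of its gradient by $\eta$. This means $G^D\le(D\eta)^{2D}P^{2D-2}$. Since $(D\eta)^{2D}(2\omega_0)^E=s/2$, \eqref{eq:beta} gives $\beta(a,u)\le s/2$.
\end{proof}

The last lemma supplies new copies of controlled norm, even if the exact solutions blow up as in Example~\ref{ex:unbounded}.

\begin{lemma}\label{lem:supply}
There is a moderate integer $M\ge1$ with the following property. If \ref{C1} or \ref{C2} holds at $\bar x\in S$, then there is $\varepsilon\in(0,1)$ such that, for all $x\in S$ with $\norm{x-\bar x}\le\varepsilon$ and all $t\in(0,\varepsilon]$, some $u\in\R^m$ satisfies
\[
\beta(c(x),u)\le t^H/2,\qquad t^M\norm u^2\le1.
\]
\end{lemma}
\begin{proof}
Under \ref{C2}, $\dist(0,U(x))$ is bounded for $x\in S$ near $\bar x$. An element of $U(x)$ of least norm then works for every $M\ge1$.

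Under \ref{C1}, choose a closed ball $V$ centered at $\bar x$ such that $S\cap V$ is compact. Let $Y$ be the set of all $(\rho,R)\in\R^2$ for which
\[
\forall x\in S\cap V\ \exists u\colon\quad\omega(c(x),u)<R,\quad P(c(x),u)\,\omega(c(x),u)^E<\rho.
\]
This set is simple, as the quantifier hidden in the premise $x\in S$ joins the universal block. Fix $\rho>0$. For $x\in S\cap V$, any $u\in U(x)$ satisfies both inequalities for some $R$, and it continues to do so in a neighborhood of $x$. By compactness, $\inf\{R\mid(\rho,R)\in Y\}$ is finite, and it is at least $2$. Lemma~\ref{lem:effective}\,\ref{it:growth} gives a moderate $\Delta$ such that $(\rho,\rho^{-\Delta-1})\in Y$ for all small $\rho>0$.

Take $\rho=\gamma_0t^H$ and apply Lemma~\ref{lem:descent} with $s=t^H$. For small $t$ and all $x\in S\cap V$, we obtain $u$ with $\beta(c(x),u)\le t^H/2$ and $\norm u^2\le2(\gamma_0t^H)^{-\Delta-1}$. Hence, any $M>H(\Delta+1)$ works.
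\end{proof}

We can now state the transformation. Let $K(x)$ be the set of all
\[
w=(v,t_0,\dots,t_L,z_1,\dots,z_L)\in\R\times\R^{L+1}\times(\R^m)^L
\]
which satisfy, for $j=1,\dots,L$,
\begin{equation}\label{eq:CH}\tag{CH}
\begin{aligned}
&v\ge1,\qquad2t_0=1,\qquad t_L=0,\qquad0\le t_j\le t_{j-1},\qquad\norm{z_j}^2\le v\,t_{j-1}^M,\\
&t_{j-1}>0\ \Longrightarrow\ \Bigl[\;t_j=P(c(x),u_j),\quad\beta(c(x),u_j)\le\frac v{v+1}\,t_{j-1}^H\;\Bigr],
\end{aligned}
\end{equation}
where $u_j$ abbreviates $z_j/t_{j-1}^M$. Thus, $z_j$ is the $j$-th scaled copy of the implicit variable, and it vanishes as long as it is not needed. The variable $v$ allows us to relax active inequalities slightly.

By \eqref{eq:beta} and Remark~\ref{rem:circuits}, \eqref{eq:CH} can be written as a quadratic system in $c(x)$, $w$, and further variables which are locally Lipschitz continuous functions of $(x,w)$. These further variables do not affect the assertions below.

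\begin{theorem}\label{thm:main}
The quadratic form of \eqref{eq:CH} has integer coefficients and can be computed from $q$ and $\nu$ in time polynomial in $\nu$. The mapping $K$ is a lift of $S$. If \ref{C1} or \ref{C2} holds at $\bar x\in S$, then each $\bar w\in K(\bar x)$ satisfies
\begin{equation}\label{eq:holder}
\dist(\bar w,K(x))=O\bigl(\norm{x-\bar x}^{2/D}\bigr)\quad\text{as }x\to\bar x\text{ in }S,
\end{equation}
and the following statements hold.
\begin{enumerate}
\item For every $F$, the point $(\bar x,\bar w)$ is a local minimizer of \eqref{eq:R} if and only if $\bar x$ is a local minimizer of \eqref{eq:IP}.
\item Assume \ref{EB}, so that $D=2$. For every differentiable $F$, the point $(\bar x,\bar w)$ is B-stationary for \eqref{eq:R} if and only if $\bar x$ is B-stationary for \eqref{eq:IP}.
\end{enumerate}
\end{theorem}
\begin{proof}
The system consists of $L\le\nu+1$ blocks. Each involves $P$, $G$, $\omega$, and powers with moderate exponents. Remark~\ref{rem:circuits} therefore gives the first assertion and the closedness of $\gph K$.

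If $w\in K(x)$ and $j$ is the first index with $t_j=0$, then $u_j\in U(x)$. Conversely, let $u\in U(x)$. We obtain an element of $K(x)$ from $v=\max\{1,\norm u^2\}$, $t_1=\dots=t_L=0$, $z_1=2^{-M}u$, and $z_2=\dots=z_L=0$. Thus, $\dom K=S$.

By Proposition~\ref{prop:lift}, it remains to verify \eqref{eq:holder}. We mark the components of $\bar w$ by bars and let $l\in\{1,\dots,L\}$ be the first index with $\bar t_l=0$. Then $\bar u_1,\dots,\bar u_l$ are defined, $\bar u_l\in U(\bar x)$, and $(\bar t_j,\bar z_j)=(0,0)$ for $j>l$. Let $x\in S$ be such that $\delta:=\norm{x-\bar x}$ is small, and put $a:=c(x)$. We construct $w\in K(x)$, starting from $t_0:=1/2$. All implied constants are independent of $x$.

\emph{Step 1: the copies $j<l$ stay in place.} Set $u_j:=\bar u_j$ and $t_j:=P(a,u_j)$. As $\bar t_j>0$, and $\beta$ is locally Lipschitz continuous where $P$ is positive, we have
\begin{equation}\label{eq:step1}
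t_j=\bar t_j+O(\delta)>0,\qquad\frac{\beta(a,u_j)}{t_{j-1}^H}\le\frac{\bar v}{\bar v+1}+O(\delta).
\end{equation}

\emph{Step 2: the copy $l$ moves slightly.} From $q(c(\bar x),\bar u_l)\le0$, we get $P(a,\bar u_l)=O(\delta^2)$. The number $s:=t_{l-1}^H\in(0,1]$ stays away from zero. For small $\delta$, Lemma~\ref{lem:descent} applies with $u_0=\bar u_l$ and provides $u_l$ such that
\[
\beta(a,u_l)\le t_{l-1}^H/2,\qquad t_l:=P(a,u_l)=O(\delta^2),\qquad\norm{u_l-\bar u_l}=O(\delta^{2/D}).
\]
For $j\le l$, set $z_j:=t_{j-1}^Mu_j$. Then
\begin{equation}\label{eq:step2}
\norm{z_j-\bar z_j}=O(\delta^{2/D}),\qquad\norm{z_j}^2/t_{j-1}^M\le\bar v+O(\delta^{2/D}).
\end{equation}

\emph{Step 3: new copies are opened.} We may assume $\delta,t_l\le\varepsilon$, with $\varepsilon$ from Lemma~\ref{lem:supply}. Proceed recursively for $j=l+1,\dots,L$. If $t_{j-1}=0$, set $(t_j,z_j):=(0,0)$. Otherwise, let $u_j$ be given by Lemma~\ref{lem:supply} for $t=t_{j-1}$, and set $t_j:=P(a,u_j)$ and $z_j:=t_{j-1}^Mu_j$. Then $t_j\le\beta(a,u_j)\le t_{j-1}^H/2\le t_{j-1}$, so the recursion can be continued. In both cases,
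\[
t_j\le t_l=O(\delta^2),\qquad\norm{z_j}^2\le t_{j-1}^M\le t_l=O(\delta^2).
\]

\emph{Step 4: feasibility.} The function $v\mapsto v/(v+1)$ has a positive derivative and is at least $1/2$ for $v\ge1$. Set $v:=\bar v+C\delta^{2/D}$. If the constant $C$ is large and $\delta$ is small, then \eqref{eq:step1}, \eqref{eq:step2}, and Steps~2 and~3 show that all inequalities in \eqref{eq:CH} involving $v$ hold. Because $P\le\beta$, they imply $t_j\le t_{j-1}$ inductively. Finally, $t_L>0$ would give \eqref{eq:long}, which Lemma~\ref{lem:termination} excludes. Hence, $w\in K(x)$ and $\norm{w-\bar w}=O(\delta^{2/D})$.
\end{proof}

Note that \eqref{eq:CH} depends neither on $F$ nor on $\bar x$. In contrast to \cite[Theorem~4.5]{BM}, local optimality has to be known for a single $\bar w$ only. For polynomial data, inner semicompactness is not needed either.

\subsection{Transformation with compact and connected fibers}\label{sec:join}

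The variable $v$ in \eqref{eq:CH} is unbounded. One might therefore suspect that the artificial minimizers have merely been moved to infinity. We now remove this objection. In this subsection, $c$ is the identity and $S$ is closed, so \ref{C1} holds everywhere in $S$. We let $w\in\R^k$ comprise all auxiliary variables of the quadratic form of \eqref{eq:CH}.

Simply imposing a bound on $\norm w^2$ may destroy \eqref{eq:holder} if the bound is a locally minimal value of $\norm\cdot^2$ on $K(x)$. We denote the set of these values by $T(x)$ and use $n+1$ different bounds.

\begin{lemma}\label{lem:bounds}
There are moderate integers $B$ and $B'$ such that the functions
\[
R(x):=(2+\norm x^2)^{B^2},\qquad R_i(x):=2^{(B')^i}R(x)\quad(i=1,\dots,n+1)
\]
have the following properties for each $x\in S$.
\begin{enumerate}
\item\label{it:slater} Some $w^*\in K(x)$ satisfies $\norm{w^*}^2<R(x)$.
\item\label{it:generic} There is an index $i$ with $R_i(x)\notin T(x)$.
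\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Theta$ be the $\Z$-simple set of all $(\tau_1,\tau_2)$ such that each $x\in S$ with $\tau_1\norm x^2\le1$ admits $w\in K(x)$ with $\tau_2\norm w^2<1$. By \eqref{eq:holder}, $\dist(0,K(\cdot))$ is upper semicontinuous on the closed set $S$ and, thus, bounded on its bounded subsets. For each $\tau_1>0$, we therefore have $(\tau_1,\tau_2)\in\Theta$ for all small $\tau_2>0$. By Lemma~\ref{lem:effective}\,\ref{it:separated}, $\Theta$ contains all $B$-separated pairs for a moderate $B$. The pair $\tau_1=(2+\norm x^2)^{-B}$, $\tau_2=\tau_1^B$ gives \ref{it:slater}.

Each element of $T(x)$ is the minimum of $\norm\cdot^2$ on the intersection of $K(x)$ with a ball of rational center and radius. Thus, $T(x)$ is countable and, being semialgebraic, finite. Consequently,
\[
\Theta':=\{\tau\in(0,\infty)^{n+1}\mid\exists x\in\R^n\colon R(x)/\tau_i\in T(x)\text{ for }i=1,\dots,n+1\}
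\]
has dimension at most $n$. This set is $\Z$-simple: one existential block provides $x$, the local minimizers, and a radius, and one universal block expresses minimality. Since $\Theta'$ has empty interior, Lemma~\ref{lem:effective}\,\ref{it:separated} gives a moderate $B'$ such that $\Theta'$ contains no $B'$-separated tuple. The tuple with entries $\tau_i=2^{-(B')^i}$ gives \ref{it:generic}.
\end{proof}

Let $\widehat K(x)$ be the set of all $(\lambda_i,\xi_i,\rho_i)_{i=1}^{n+1}\in(\R\times\R^k\times\R)^{n+1}$ which satisfy
\begin{equation}\label{eq:JN}\tag{JN}
\begin{aligned}
&\lambda_i\ge0,\qquad\rho_i\ge0,\qquad\norm{\xi_i}^2\le\lambda_i\rho_i,\qquad\lambda_i>0\ \Longrightarrow\ \xi_i/\lambda_i\in K(x),\\
&\textstyle\sum_i\lambda_i=1,\qquad\sum_i\rho_i\le\sum_i\lambda_iR_i(x).
\end{aligned}
\end{equation}
As $(B')^{n+1}$ is moderate, Remark~\ref{rem:circuits} again produces a quadratic system in polynomial time.

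\begin{theorem}\label{thm:compact}
Let $c$ be the identity, and let $S$ be closed. Then $\widehat K$ is a lift of $S$. Its values on $S$ are compact and path-connected, and they vary continuously in the Hausdorff metric. For every $F$, the following statements hold.
\begin{enumerate}
\item\label{it:cloc} A point $(\bar x,\hat w)\in\gph\widehat K$ is a local minimizer of $F$ on $\gph\widehat K$ if and only if $\bar x$ is a local minimizer of \eqref{eq:IP}.
\item\label{it:ccomp} For each $\alpha\in\R$, the projection onto $x$ induces a bijection between the connected components of $\{(x,\hat w)\in\gph\widehat K\mid F(x)\le\alpha\}$ and those of $\{x\in S\mid F(x)\le\alpha\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The graph of $\widehat K$ is closed by Remark~\ref{rem:circuits}, and $\norm{\xi_i}^2\le\rho_i\le R_{n+1}(x)$ shows local boundedness. For $w_1,\dots,w_{n+1}\in K(x)$, let $Q(w_1,\dots,w_{n+1})$ consist of all $(\lambda_i,\lambda_iw_i,\rho_i)_i$ which satisfy $\lambda_i\ge0$, $\rho_i\ge\lambda_i\norm{w_i}^2$, and the second line of \eqref{eq:JN}. These sets are convex, and their union is $\widehat K(x)$.

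Write $e_i(w)$ for the point whose $i$-th block is $(1,w,\norm w^2)$ and whose other blocks vanish. It belongs to $Q(w_1,\dots,w_{n+1})$ if $w=w_i$ and $\norm w^2\le R_i(x)$. In particular, $e_i(w^*)\in\widehat K(x)$ for $x\in S$ and $w^*$ from Lemma~\ref{lem:bounds}\,\ref{it:slater}. Hence, $\dom\widehat K=S$.

Fix $\bar x\in S$ and $\hat w=(\lambda_i,\lambda_iw_i,\rho_i)_i\in\widehat K(\bar x)$, where we choose $w_i=w^*$ whenever $\lambda_i=0$. We claim that
\begin{equation}\label{eq:isc}
\dist(\hat w,\widehat K(x))\to0\quad\text{as }x\to\bar x\text{ in }S.
\end{equation}
Call $\hat w$ \emph{strict} if the last inequality in \eqref{eq:JN} is strict. In this case, \eqref{eq:holder} gives $w_i(x)\in K(x)$ with $w_i(x)\to w_i$. For $x\in S$ near $\bar x$, the point with blocks
\[
\bigl(\lambda_i,\ \lambda_iw_i(x),\ \rho_i+\lambda_i(\norm{w_i(x)}^2-\norm{w_i}^2)\bigr)
\]
belongs to $\widehat K(x)$, which proves \eqref{eq:isc}. It now suffices to show that every $\hat w$ is a limit of strict points of $\widehat K(\bar x)$.

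If $\norm{w_i}^2<R_i(\bar x)$ for some $i$, then $Q(w_1,\dots,w_{n+1})$ contains the strict point $e_i(w_i)$. We approach $\hat w$ along the segment joining these two points. Otherwise, $\norm{w_i}^2\ge R_i(\bar x)$ for all $i$. By the choice of $w^*$, all $\lambda_i$ are then positive, and \eqref{eq:JN} forces $\norm{w_i}^2=R_i(\bar x)$ and $\rho_i=\lambda_i\norm{w_i}^2$ for all $i$. By Lemma~\ref{lem:bounds}\,\ref{it:generic}, some $w_i$ is not a local minimizer of $\norm\cdot^2$ on $K(\bar x)$. Replace it by an arbitrarily close $w_i'\in K(\bar x)$ of smaller norm, and replace $\rho_i$ by $\lambda_i\norm{w_i'}^2$. This gives a strict point, so \eqref{eq:isc} holds in general.

Together with the closed graph and local boundedness, \eqref{eq:isc} yields Hausdorff continuity. It also yields \ref{it:cloc} by Proposition~\ref{prop:lift}.

Next, \eqref{eq:JN} implies $\norm{w_i}^2\le R_i(\bar x)$ for some $i$, so a segment in $\widehat K(\bar x)$ joins $\hat w$ to $e_i(w_i)$. Any two points $e_i(w),e_j(w')\in\widehat K(\bar x)$ with $i\ne j$ lie in a common set $Q$. As $n+1\ge2$, at most two further segments lead to $e_1(w^*)$. Thus, $\widehat K(\bar x)$ is path-connected.

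Finally, by \eqref{eq:isc}, the projection from the preimage of any set $A\subset S$ onto $A$ is open. A partition of this preimage into two nonempty relatively open sets cannot split a fiber. It therefore projects onto such a partition of $A$. Hence, connected sets have connected preimages, and \ref{it:ccomp} follows.
\end{proof}

\subsection{Consequences for bilevel optimization}\label{sec:bilevel}

Let $\Psi(x)$ be the solution set of the lower-level problem $\min_y\{f(x,y)\mid g(x,y)\le0\}$, and let $X:=\{x\mid h(x)\le0\}$. For each $x\in X$, we assume that $f(x,\cdot)$ and the components of $g(x,\cdot)$ are convex, and that Guignard's constraint qualification holds at all points of $\Psi(x)$. Under these assumptions, the reformulations in \cite{DM} are globally equivalent to
\begin{equation}\label{eq:OBOP}\tag{OBOP}
\min_{x,y}\{F(x,y)\mid(x,y)\in\mathcal F\},\qquad\mathcal F:=\{(x,y)\mid x\in X,\ y\in\Psi(x)\}.
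\end{equation}
The original optimistic problem, however, is
\begin{equation}\label{eq:OP}\tag{OP}
\min_x\{\varphi_{\mathrm o}(x)\mid x\in X\},\qquad\varphi_{\mathrm o}(x):=\inf_y\{F(x,y)\mid y\in\Psi(x)\},
\end{equation}
and here $y$ itself is implicit, see \cite[Section~6]{DMZ}. For instance, take $X=[-1,1]$, $F(x,y)=x$, and the lower-level problem $\min_y\{xy\mid0\le y\le1\}$. The origin is a local minimizer of \eqref{eq:OBOP} although $\varphi_{\mathrm o}(x)=x$. Hence, even reformulations which are fully equivalent to \eqref{eq:OBOP}, such as the one based on the lower-level value function, have artificial local minimizers relative to \eqref{eq:OP}.

\begin{theorem}\label{thm:bilevel}
Under the above assumptions, let $F$, $f$, $g$, and $h$ be polynomial with rational coefficients.
\begin{enumerate}
\item\label{it:obop} One can compute, in polynomial time, a quadratically constrained lift of $\mathcal F$ with the following property. If $\mathcal F$ is locally closed at $(\bar x,\bar y)$, then a feasible point $(\bar x,\bar y,\bar w)$ is a local minimizer (is B-stationary) for the reformulation if and only if the same is true of $(\bar x,\bar y)$ for \eqref{eq:OBOP}.
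\item\label{it:op} Let $S_{\mathrm o}:=\{(x,\alpha)\mid\exists y\colon(x,y)\in\mathcal F,\ F(x,y)\le\alpha\}$ be closed, which holds if $\mathcal F$ is compact. One can compute, in polynomial time, a quadratically constrained problem with objective function $\alpha$ such that a feasible point $(\bar x,\bar\alpha,\bar w)$ is a local (global) minimizer if and only if $\bar\alpha=\varphi_{\mathrm o}(\bar x)$ and $\bar x$ is a local (global) minimizer of \eqref{eq:OP}. Its feasible set projects onto $S_{\mathrm o}$ with compact, connected fibers.
\end{enumerate}
\end{theorem}
\begin{proof}
A pair $(x,y)$ belongs to $\mathcal F$ if and only if some $u$ satisfies
\begin{equation}\label{eq:KKT}
h(x)\le0,\quad g(x,y)\le0,\quad u\ge0,\quad u^\top g(x,y)=0,\quad\nabla_yf(x,y)+g'_y(x,y)^\top u=0.
\end{equation}
After clearing denominators, this is a system as in \eqref{eq:IP} with $c$ the identity. It is affine in $u$, so \ref{EB} holds by Remark~\ref{rem:EB}. Theorem~\ref{thm:main} gives \ref{it:obop}.

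For \ref{it:op}, add $F(x,y)\le\alpha$ to \eqref{eq:KKT}, regard $(y,u)$ as implicit, and apply Theorem~\ref{thm:compact}. Being closed, $S_{\mathrm o}$ is the epigraph of $\varphi_{\mathrm o}$ over $X$. A local minimizer $(\bar x,\bar\alpha)$ of $\alpha$ on this epigraph satisfies $\bar\alpha=\varphi_{\mathrm o}(\bar x)$. If $x^k\to\bar x$ in $X$ and $\varphi_{\mathrm o}(x^k)<\bar\alpha$, then the points $(x^k,\max\{\varphi_{\mathrm o}(x^k),\bar\alpha-1/k\})$ contradict its minimality. The converse implication and the global statement are immediate.
\end{proof}

Assertion \ref{it:obop} covers Example~\ref{ex:unbounded}. In assertion \ref{it:op}, the implicit variables are subject to nonconvex constraints.

\begin{remark}
Theorem~\ref{thm:main} is not tied to \eqref{eq:KKT}. It applies to the Wolfe and Mond--Weir systems and to every other polynomial system whose projection is $\mathcal F$, whether the lower level is convex or not. Thus, a class of bilevel problems with locally closed feasible sets has polynomially constrained lifts of polynomial size without artificial local minimizers as soon as it has any polynomially constrained lifts of polynomial size.
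\end{remark}

\subsection{A brief comparison}

Table~\ref{tab:comparison} summarizes what is guaranteed for rational polynomial data. The column on elimination refers to the classical route. By quantifier elimination and the finiteness theorem \cite[Section~2.7]{BCR}, a closed set $S$ is a finite union of sets given by nonstrict polynomial inequalities. Remark~\ref{rem:circuits} then gives a single-valued continuous lift, but without a polynomial bound on its size.

\begin{table}[ht]
\centering
\begin{tabular}{l|cccc}
\toprule
&standard&elimination&\eqref{eq:CH}&\eqref{eq:JN}\\
\midrule
assumption on $S$&none&closed&locally closed&closed\\
polynomial size&$\checkmark$&$\times$&$\checkmark$&$\checkmark$\\
global equivalence&$\checkmark$&$\checkmark$&$\checkmark$&$\checkmark$\\
local equivalence&$\times$&$\checkmark$&$\checkmark$&$\checkmark$\\
compact, connected fibers&$\times$&$\checkmark$&$\times$&$\checkmark$\\
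\bottomrule
\end{tabular}
\caption{Guaranteed properties of reformulations of \eqref{eq:IP}.}
\label{tab:comparison}
\end{table}

\section{Conclusions}\label{sec:conclusions}

For polynomial constraints, artificial local minimizers are not an unavoidable consequence of implicit variables. A single polynomial-time transformation removes them, for all objective functions at once, at every point where any lift could do so. For closed feasible sets with rational data, this is possible with compact and connected fibers.

These results concern the existence and size of reformulations and do not provide a numerical method. The exponents contain the absolute constants from Proposition~\ref{prop:QE}, which we have not evaluated. The variables may take doubly exponentially small or large values. Furthermore, we do not claim a constraint qualification for \eqref{eq:CH} or \eqref{eq:JN}, and stationarity is understood in terms of tangent cones. It remains open whether B-stationary points can be preserved at polynomial cost without \ref{EB}, and which problem classes admit exponents small enough for computation.

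\end{document}
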